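# Exponential Lower Bounds for BFGS with Exact Line Search on Huber Regression and Logistic Regression with Offsets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the BFGS method with exact line search is not a polynomial-time algorithm for Huber regression, log-cosh regression, or logistic regression with offsets. For every $n$ we construct an unregularized instance with $8n+4$ variables, $44n+7$ samples, and rational data of encoding length polynomial in $n$. In exact arithmetic, the first $4(2^n-1)$ iterations from the origin remove at most a $2^{-n}$ fraction of the initial optimality gap. The initial Hessian approximation may be either the identity or the true Hessian at the minimizer. The same bound holds for DFP and every other positive definite member of the Broyden family. The steps of these runs satisfy the Armijo–Wolfe conditions, so no guarantee that covers all Armijo–Wolfe step sizes on these problems can be polynomial in the input size. The construction is a quasi-Newton counterpart of the Klee–Minty cube: two additional variables force the method to carry out a given run twice.

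## 1 Introduction

This paper concerns convex problems of the form

$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x)=\sum_{i=1}^N \ell(a_i^\top x+b_i),\tag{1}
$$

where $\ell$ is the logistic, log-cosh or Huber loss. A standard solver for (1) is the BFGS method [Bro70, Fle70, Gol70, Sha70]. We ask whether the number of iterations it needs to halve the optimality gap is bounded by a polynomial in the encoding length of the data. We begin with the known upper and lower bounds.

**Convergence guarantees.** The global convergence of variable metric methods on smooth convex functions goes back to Powell [Pow71, Pow76]; see also [BN89]. For strongly convex functions there are now explicit local rates [RN22, JM23] and explicit global rates, with exact [JJM25] and inexact [JJM24, Rod24] line searches. The global bounds grow polynomially with the condition number. Without strong convexity, Ding, Jin, Yang and Zhou [DJYZ26] prove an $O(1/t)$ rate that depends on the smoothness constant and the size of the initial sublevel set. Tyurin et al. [TPKO26] report a faster rate for linear-predictor objectives under a growth condition. All of these parameters can be exponential in the encoding length.

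**Affine-invariant guarantees.** Jin and Mokhtari [JM25] point out that such parameters depend on the coordinates, whereas BFGS does not. For strongly self-concordant functions and arbitrary Armijo–Wolfe steps, they prove rates governed by invariant quantities: the initial gap, scaled by the self-concordance constant, and the distance from the initial matrix to the Hessian at the minimizer. Unregularized logistic regression is one of their motivating examples. There the self-concordance constant is taken over a sublevel set and depends on the data. It remains possible that this dependence is an artifact of the analysis. The good behavior of BFGS even on nonsmooth problems [LO13] suggests as much.

**Negative results.** BFGS can fail on nonconvex functions [Dai02, Mas04, Dai13, Dia26]. It can also fail on nonsmooth convex functions, with exact [LO08] or inexact [Xie26] line searches, and its linear rate on nonsmooth semialgebraic functions can be arbitrarily slow [Che26]. These examples do not settle our question. For instance, the polyhedral example of [Xie26] contracts geometrically to a corner, so it reaches a smoothing zone of width $2^{-L}$ in $O(L)$ steps.

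The lower bounds of [OS19] for logistic regression and of [DJYZ26, Proposition 4.1] for quadratics use a dimension proportional to the number of iterations. Powell [Pow86] showed that DFP with unit steps can be very slow on a planar quadratic, but exact line searches solve that problem in two steps. Exponential examples are known for the simplex method [KM72] and, with data of exponential encoding length, for log-barrier methods [ABGJ18]. We know of no earlier family of convex problems of size polynomial in $n$ on which BFGS converges but needs $2^{\Omega(n)}$ iterations.

**Contributions:**

- We construct instances of (1) with $O(n)$ variables, $O(n)$ samples and polynomial encoding length on which BFGS with exact line search makes almost no progress for $4(2^n-1)$ iterations. This happens from $x_0=0$, even when $B_0$ is the Hessian at the minimizer. The result extends to the Broyden family.
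- We deduce that no bound valid for all Armijo–Wolfe runs on (1) is polynomial in the encoding length and the initial Hessian error. This applies in particular to affine-invariant bounds.
- We give a doubling construction for BFGS runs. It adds two variables and 36 samples, and turns a run of length $T$ into one of length $2T+4$.

All results assume exact arithmetic, and the logistic instances use the offsets $b_i$. We do not claim that a particular inexact line search is slow on these instances.

**Notation.** We treat gradients as linear forms and symmetric matrices as quadratic forms. Thus $g(s)=g^\top s$, $B(s)=s^\top Bs$, and $g^2$ is the form with matrix $gg^\top$. The linear part of an affine function $e$ is $\nabla e$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The function $\sigma(r)$ equals $0$, $1/2$ or $1$ according as $r<0$, $r=0$ or $r>0$.

## 2 Background and Preliminaries

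Given $x_t$, the gradient $g_t=\nabla f(x_t)$ and a matrix $B_t\succ0$, the BFGS method sets

$$
s_t=-\eta_tB_t^{-1}g_t,\qquad x_{t+1}=x_t+s_t,\qquad y_t=g_{t+1}-g_t,
$$

with a step size $\eta_t>0$. For $B\succ0$ and $g\ne0$, define

$$
B\ominus g:=B-\frac{g^2}{g^\top B^{-1}g}.
$$

Since $B_ts_t=-\eta_tg_t$, the usual matrix update can be written as

$$
B_{t+1}=(B_t\ominus g_t)+\frac{y_t^2}{y_t(s_t)}.\tag{2}
$$

The line search is *exact* if $\eta_t$ minimizes $f$ along the search ray. In that case $g_{t+1}(s_t)=0$. The Armijo–Wolfe conditions, with $0<\alpha\le1/2$ and $\alpha<\beta<1$, are

$$
f(x_{t+1})\le f(x_t)+\alpha g_t(s_t),\qquad g_{t+1}(s_t)\ge\beta g_t(s_t).\tag{3}
$$

These formulas are unchanged by an invertible affine change of variables. We use this invariance throughout, choosing different coordinates in different parts of a run.

As in [JM25], we measure the initial Hessian error by $\Psi(\tilde B_0)$, where

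$$
\Psi(B)=\operatorname{Tr}B-d-\log\det B,\qquad \tilde B_0=\nabla^2f(x_*)^{-1/2}B_0\nabla^2f(x_*)^{-1/2}.
$$

### 2.1 Assumptions

**Assumption 2.1.** The loss $\ell$ in (1) is one of the following:

1. the logistic loss $\log(1+e^r)$;
2. the log-cosh loss $\log\cosh r$;
3. the Huber loss, equal to $r^2/2$ for $|r|\le1$ and to $|r|-1/2$ otherwise.

In the last two cases, $-b_i$ is the response of sample $i$. In the first case, the labels are absorbed into the signs of $(a_i,b_i)$, and $b_i$ is a fixed offset in the linear predictor.

### 2.2 Definitions

We first build the run on a piecewise linear function and smooth it afterwards. A *hinge system* is a finite multiset $\mathcal E$ of affine functions, called *hinges*. It defines

$$
F(x)=\sum_{e\in\mathcal E}\max\{e(x),0\},\qquad G(x)=\sum_{e\in\mathcal E}\sigma(e(x))\nabla e.
$$

For a linear form $p$, we call $G(x)+p$ the *gradient* of $F+p$ at $x$. It is the pointwise limit of the gradients of increasingly sharp logistic smoothings. The *defect* of a pair of points is

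$$
D(x,x_+):=F(x_+)-F(x)-G(x)(x_+-x)=\sum_{e\in\mathcal E}\big[\sigma(e(x_+))-\sigma(e(x))\big]\,e(x_+).\tag{4}
$$

**Definition 2.2.** Let $B\succ0$, $s=x_+-x$, $g=G(x)+p$ and $y=G(x_+)-G(x)$. The transition $(x,B)\to(x_+,B_+)$ is an *ideal step* if:

- **(S1)** $y(s)=-g(s)>0$, $\ (B\ominus g)(s)=0$, and $B_+=(B\ominus g)+y^2/y(s)$;
- **(S2)** some hinge satisfies $e(x_+)=0\ne e(x)$;
- **(S3)** $D(x,x_+)\le\frac9{20}\,y(s)$.

An *ideal run* is a sequence of consecutive ideal steps.

By Lemma A.1, (S1) describes a BFGS step with exact line search. Condition (S2) says that the step ends on a kink transversal to it, which fixes the line minimizer after smoothing. By (S3), the objective decreases by at least $\frac{11}{20}|g(s)|$, which will give the Armijo condition.

## 3 Exponential Lower Bounds

Our main result is the following. All proofs are in the appendix.

**Theorem 3.1.** Suppose Assumption 2.1 holds. Let $n\ge1$ and $T_n=4(2^n-1)$. There is an instance of (1) with $d=8n+4$, $N=44n+7$ and rational data of total encoding length $n^{O(1)}$ that has the following properties.

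**(a)** The function $f$ has a unique minimizer $x_*$ and is twice continuously differentiable near it. Moreover, $\|x_*\|\le2^{n^{O(1)}}$ and $\|\nabla^2f(x_*)-I\|\le2^{-2^n}$.

**(b)** Let $x_0=0$, and let $B_0=I$ or $B_0=\nabla^2f(x_*)$. The first $T_n$ iterations of BFGS with exact line search are uniquely defined, and

$$
\frac{f(x_t)-f(x_*)}{f(x_0)-f(x_*)}\ge1-2^{-n}\qquad\text{for all }0\le t\le T_n.
$$

**(c)** Each of these steps satisfies (3) for all $0<\alpha\le1/2$ and $\alpha<\beta<1$.

Part (a) shows that the slowdown comes neither from a poor initial matrix nor from an ill-conditioned Hessian at the solution. It also shows that the instances are tractable. The Lipschitz constant of $f$ and the norm of $x_*$ are at most $2^{n^{O(1)}}$, so the ellipsoid method reaches accuracy $\epsilon$ in a number of iterations polynomial in $n$ and $\log(1/\epsilon)$.

The Broyden family adds to (2) a multiple of the form

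$$
\left(\frac{y_t}{y_t(s_t)}-\frac{B_ts_t}{B_t(s_t)}\right)^2.\tag{5}
$$

Dixon [Dix72] proved that, under exact line searches, this term does not affect the iterates. This gives the first corollary.

**Corollary 3.2.** Theorem 3.1 holds for every Broyden-family method with exact line search whose matrices stay positive definite. In particular, it holds for DFP.

The second corollary concerns analyses that use only the conditions (3).

**Corollary 3.3.** Fix a loss from Assumption 2.1 and parameters $\alpha,\beta$ as in (3). Consider all BFGS runs on rational instances of (1) that start from $x_0=0$, $B_0=I$ and satisfy (3). No polynomial in the encoding length and $\Psi(\tilde B_0)$ bounds the number of iterations that these runs need to halve the optimality gap.

Thus a guarantee of the type proved in [JM25], if it is to cover (1), must contain a data-dependent quantity that can be exponentially large.

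## 4 The Doubling Construction

The induction concerns runs that take place while one extra coordinate $z$ feels a constant slope. The initial matrix has large curvature $1/\theta$ in this coordinate, so $z$ moves little until the other variables have finished.

**Definition 4.1.** A *counter* of length $T$ on $\mathbb R^k$ consists of:

- a matrix $U$ with $I+U^2+U^4=0$;
- a hinge system $\mathcal E$ on $\mathbb R^k$ that is invariant under $e\mapsto e\circ U$;
- a point $x_0$, a positive definite form $C$, a linear form $q$, and a number $\theta>0$;
- an ideal run $((x_t,z_t),B_t)_{t=0}^T$ on $\mathbb R^k\times\mathbb R$ for $\mathcal E$ and the linear term $p=q-G(x_0)-z$.

The run must satisfy

$$
z_0=0,\qquad B_0=C+z^2/\theta,\qquad x_T=Ux_0,\qquad B_T\ominus g_T=C\circ U^{-1}.\tag{6}
$$

Its first gradient is $g_0=q-z$. We write its last gradient as $g_T=\tau-z$, where $\tau$ is a linear form in $x$. The *size* of the counter is the largest of the numbers $\theta$, $|z_t|$, $|q(U^jx_t)|$ and $|\tau(U^jx_t)|$, over all $t$ and $j$.

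Note that $U^6=I$. By (6), a finished counter is in its initial state up to the symmetry $U$, and so it can be run again.

**Proposition 4.2.** There is an absolute constant $\varepsilon>0$ with the following property. From a counter of length $T$ and size at most $\varepsilon$ on $\mathbb R^k$, one can construct a counter of length $2T+4$ and size at most $\varepsilon$ on $\mathbb R^{k+2}$ that has 36 more hinges.

The new run has the following structure.

1. Three steps move the two new variables and leave the old ones fixed. The second step is very short, so BFGS records a large curvature in a new direction $\xi_2$.
2. The curvatures in $\xi_2$ and $z$ can now be rewritten as $(Z^2+Z'^2)/\theta$ for two linear forms $Z$ and $Z'$. The third step changes the gradient to $q-Z$. The old counter therefore runs once, with $Z$ as its extra coordinate.
3. A fourth step changes the gradient to $q\circ U^{-1}-Z'$. The old counter runs a second time, with $Z'$ as its extra coordinate.

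The main difficulty is that each execution shears the coordinates in which the matrix is block diagonal. If these shears accumulated, every execution would need its own hinges. We avoid this by letting the new symmetry act on the new variables through a matrix $R$ with $R^3=-I$, and on the old variables through $U^2$, whose cube is $I$. The two actions have no common eigenvalue. Hence the linear equation that makes the shears periodic always has a solution.

Two ideas here come from earlier work. Doubling a path at each level is the principle of Klee and Minty [KM72]. Prescribing a BFGS trajectory that is periodic up to a linear map, and then fitting a function to it, is the method behind the nonconvex examples [Dai02, Mas04, Dai13].

## 5 Complexity Analysis

**Encoding length.** Take $k=0$, no hinges and $\theta=\varepsilon$. This is a counter of length zero. Applying Proposition 4.2 to it $n$ times gives the next result. The proof must check that the bit lengths do not double along with the run.

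**Proposition 5.1.** For every $n\ge1$ there is a counter of length $T_n$ on $\mathbb R^{2n}$ with $36n$ hinges, none identically zero. Its data, and each point and matrix of its run, are rational with encoding length $n^{O(1)}$.

**Smoothing.** Replace each hinge by a smooth loss of sharpness $Q^2$. At the points of the run, this changes the gradient by at most $Q^{O(1)}e^{-Q}$. One BFGS iteration amplifies an error by at most $Q^{O(1)}$. The total error is therefore at most $Q^{O(T_n)}e^{-Q}$. This is negligible for a value of $Q$ with polynomially many bits, so the argument needs no stability of the run. Appendix B.3 gives the details.

## 6 Conclusions

BFGS with exact line search can need exponentially many iterations on Huber regression, log-cosh regression and logistic regression with offsets. The instances have polynomial encoding length, and the initial matrix may be the Hessian at the solution. Affine invariance and a good initial matrix therefore do not suffice for a polynomial guarantee on these problems.

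Our proof tolerates only doubly exponentially small perturbations, so it does not predict floating-point behavior. It leaves open the cases of logistic regression without offsets, of regularized objectives, and of specific inexact line searches. The smoothed complexity of BFGS on (1) is also a natural next question.

---

# Appendix

## A Lemmas

**Lemma A.1.** Let $B\succ0$ and $g\neq0$.

1. The form $B\ominus g$ is positive semidefinite, and its kernel is spanned by $B^{-1}g$.
2. If $B=B'+g^2/\gamma$ with $\gamma>0$ and $B'$ singular, then $B'=B\ominus g$.
3. If $B+cg^2\succ0$, then $(B+cg^2)\ominus g=B\ominus g$.

*Proof.* Part 1 is the Cauchy–Schwarz inequality and its equality case.

For part 2, take $s\ne0$ in the kernel of $B'$. Then $Bs=g(s)g/\gamma$, so $g(s)\ne0$ and $s=g(s)B^{-1}g/\gamma$. Applying $g$ gives $\gamma=g^\top B^{-1}g$.

For part 3, the form $B+cg^2$ equals $B\ominus g$ plus a multiple of $g^2$. The multiple is positive because the sum is positive definite. Now apply part 2. ∎

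**Lemma A.2.** Let $(x_t,B_t)$ be an ideal run for $\mathcal E$, with gradients $g_t$. Add coordinates $w$, and fix a point $w_0$ and a positive definite form $B^\circ$ in $w$. Add any hinges whose signs ($-$, $0$ or $+$) are constant on the points $(x_t,w_0)$. Suppose that the gradient of the enlarged objective at $(x_0,w_0)$ is $g_0$.

Then $((x_t,w_0),B_t+B^\circ)$ is an ideal run with the same gradients, and

$$
(B_t+B^\circ)\ominus g_t=(B_t\ominus g_t)+B^\circ.
$$

*Proof.* The added hinges contribute nothing to the gradient differences or to (4). The displayed identity holds because the matrix is block diagonal and $g_t$ does not involve $w$. Conditions (S1)–(S3) follow. ∎

## B Proofs of Propositions and Theorems

### B.1 Proof of Proposition 4.2

We use a large integer $A$ and a small power of two $\varepsilon$. Constants in $O(\cdot)$ are absolute and uniform over all large $A$ and all small $\varepsilon$.

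Call a linear form in $x$ *small* if it is a combination of the forms $q\circ U^j$ and $\tau\circ U^j$ with $O(1)$ coefficients. By the size assumption, a small form is $O(\varepsilon)$ at every point $U^jx_t$.

**Step 1: planar constants.** Let

$$
R=\frac1{15}\begin{pmatrix}-47&-73\\43&62\end{pmatrix},\qquad u=(9,-6),\qquad \omega(\xi)=\xi_1+\xi_2 .
$$

The matrix $R$ has trace and determinant $1$. Hence $R^2=R-I$, $R^3=-I$ and $I+R^2+R^4=0$. The orbit of $u$ is as follows.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $R^ju$ | $(9,-6)$ | $(1,1)$ | $(-8,7)$ | $(-9,6)$ | $(-1,-1)$ | $(8,-7)$ |
| $\omega$ | $3$ | $2$ | $-1$ | $-3$ | $-2$ | $1$ |
| $3\xi_1+4\xi_2$ | $3$ | $7$ | $4$ | $-3$ | $-7$ | $-4$ |

Define the linear forms

$$
\phi_3=-\xi_2,\qquad \phi_2=-\xi_1-\xi_2,\qquad \phi_1=-\xi_1-\tfrac32\xi_2,\qquad \phi_0=\phi_1-A\omega .
$$

Let $(1/L_1,1/L_2)$ be the coefficients of $-\phi_0\circ R^{-1}/A$. As $A\to\infty$, they tend to the coefficients $(19/15,26/15)$ of $\omega\circ R^{-1}$. So $L_1$ and $L_2$ are positive and of order one. Put

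$$
E(\xi)=\xi_1^2/L_1+\xi_2^2/L_2.
$$

Since $Ru=(1,1)$, the matrix of $E\circ R$ maps $Au$ to $-\phi_0$. Also $\phi_1(u)=0$. By Lemma A.1,

$$
E\circ R=\phi_0^2/\gamma_0+\phi_1^2/\gamma_1\tag{7}
$$

with $\gamma_0=3A^2$ and a rational $\gamma_1>0$. Since $E\circ R$ has bounded entries, $1/\gamma_1=O(1)$. Set $\gamma_2=3$ and $\Gamma=1/\gamma_0+1/\gamma_1+1/\gamma_2=O(1)$. All these numbers depend only on $A$.

**Step 2: parameters and coordinates.** Let $c$ be the power of two in $(\theta/4,\theta/2]$. Put

$$
M=\frac{\theta}{2c}\in[1,2),\qquad \gamma_3=\frac cM,\qquad m_3=M,\qquad m_i=m_{i+1}-\frac c{\gamma_i}\quad(i=2,1,0).
$$

For small $\varepsilon$, we have $M/2\le m_i\le M$ for all $i$.

The new variables are $v\in\mathbb R^2$, and the new symmetry is $\hat U(v,x)=(Rv,U^2x)$. It satisfies $I+\hat U^2+\hat U^4=0$, because $U^8=U^2$.

Write $q'=q\circ U^{-1}$ and $\tau'=\tau\circ U^{-1}$. Let $\Delta:\mathbb R^k\to\mathbb R^2$ have the rows $q/M$ and $(q'-\tau)/(2M)$. The operator $\mathcal T(X)=R^{-1}XU^2$ on $2\times k$ matrices satisfies $\mathcal T^3=-I$. Therefore the matrix

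$$
\Lambda=\tfrac12(\mathcal T+\mathcal T^2+\mathcal T^3)\Delta
$$

satisfies $\Lambda=\mathcal T(\Lambda+\Delta)$, that is, $R\Lambda=(\Lambda+\Delta)U^2$. The rows of $\Delta$ and $\Lambda$ are small. Define

$$
\xi=v+\Lambda x,\qquad \xi'=\xi+\Delta x.
$$

Then

$$
\xi'\circ\hat U=R\xi .\tag{8}
$$

From now on, $\phi_i$ denotes $\phi_i(\xi)$. The new counter has

$$
\hat C=E(R\xi)+C(x),\qquad \hat q=m_0\phi_0,\qquad \hat\theta=cm_0=\theta/2-c^2\Gamma.\tag{9}
$$

**Step 3: the run.** We prescribe the steps and their gradient differences, and verify (S1). Step 4 supplies hinges that produce these differences and have constant signs during each execution of the old counter.

The run starts at a point $P_0$ with $x=x_0$ and $z=0$. We fix $\xi(P_0)$ at the end of this step.

*The first three steps.* Put $\bar y_i=\phi_{i+1}-\phi_i$, and define $\bar s_i$ by the table below.

| $i$ | $\bar s_i$ | $\bar y_i$ | $\bar y_i(\bar s_i)$ | $\bar y_i^2/\bar y_i(\bar s_i)$ |
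|---|---|---|---|---|
| 0 | $Au$ | $A\omega$ | $3A^2$ | $\phi_2^2/\gamma_2$ |
| 1 | $\frac{\gamma_3}2(-1,1)$ | $\xi_2/2$ | $\gamma_3/4$ | $\phi_3^2/\gamma_3$ |
| 2 | $(L_1,0)$ | $\xi_1$ | $L_1$ | $\xi_1^2/L_1$ |

In each row, $\phi_{i+1}(\bar s_i)=0$. Define linear forms $\zeta_0=z$ and $\zeta_{i+1}=\zeta_i+c\phi_i/\gamma_i$. We claim that for $i=0,1,2$, the gradient and matrix at $P_i$ are

$$
g=m_i\phi_i-\zeta_i,\qquad B=\frac{\phi_i^2}{\gamma_i}+\frac{\phi_{i+1}^2}{\gamma_{i+1}}+\frac{\zeta_i^2}{cm_i}+C.\tag{10}
$$

For $i=0$, this follows from (7) and (9). Suppose that (10) holds. Since $m_{i+1}=m_i+c/\gamma_i$, direct expansion gives

$$
g=m_{i+1}\phi_i-\zeta_{i+1},\qquad
\frac{\phi_i^2}{\gamma_i}+\frac{\zeta_i^2}{cm_i}=\frac{g^2}{m_im_{i+1}\gamma_i}+\frac{\zeta_{i+1}^2}{cm_{i+1}}.
$$

By Lemma A.1,

$$
B\ominus g=\frac{\phi_{i+1}^2}{\gamma_{i+1}}+\frac{\zeta_{i+1}^2}{cm_{i+1}}+C.
$$

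Let the step $s=P_{i+1}-P_i$ keep $x$ and $\zeta_{i+1}$ fixed and add $m_{i+1}\bar s_i$ to $\xi$. Prescribe the gradient differences

$$
y^{(0)}=m_1A\,\omega(\xi),\qquad y^{(1)}=m_2\xi_2/2,\qquad y^{(2)}=M\xi_1+q=M\xi_1'.\tag{11}
$$

Then $(B\ominus g)(s)=0$ and $y^{(i)}(s)=-g(s)=m_{i+1}^2\bar y_i(\bar s_i)>0$. Thus (S1) holds. For $i=0,1$, the last column of the table gives (10) at $P_{i+1}$.

*The first execution.* Put $Z=\zeta_3+M\xi_2$ and $Z'=\zeta_3-M\xi_2$. Since $M^2\gamma_3=cM=\theta/2$, the state at $P_3$ is

$$
g=q-Z,\qquad B=\Big(C+\frac{Z^2}\theta\Big)+\Big(\frac{\xi_1'^2}{L_1}+\frac{Z'^2}\theta\Big).
$$

The forms $(x,Z,\xi_1',Z')$ are coordinates on the whole space. The old hinges depend only on $x$, so the old run may start from any value of its extra coordinate. By Lemma A.2, it is executed in $(x,Z)$ while $\xi_1'$ and $Z'$ stay fixed. After these $T$ steps, (6) gives

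$$
x=Ux_0,\qquad g=\tau-Z,\qquad B\ominus g=C\circ U^{-1}+\frac{\xi_1'^2}{L_1}+\frac{Z'^2}\theta.
$$

*The fourth step.* Keep $x$, $\xi_1'$ and $Z'$ fixed, and increase $\xi_2$ by $2ML_2$. This increases $Z$ by $4M^2L_2$. Call the endpoint $P_4$, and prescribe

$$
y^{(3)}=2M\xi_2+q'-\tau=2M\xi_2'.\tag{12}
$$

Then $y^{(3)}(s)=-g(s)=4M^2L_2$, and (S1) holds. The state at $P_4$ is

$$
g=q'-Z',\qquad B=\Big(C\circ U^{-1}+\frac{Z'^2}\theta\Big)+E(\xi').
$$

*The second execution.* Since $\mathcal E$ is invariant under $U$, the image of the old run under $U$ is also an ideal run. By Lemma A.2, it is executed in $(x,Z')$ while $\xi'$ stays fixed. It ends at a point $P_{\rm end}$ with

$$
x=U^2x_0,\qquad g=\tau'-Z',\qquad B\ominus g=C\circ U^{-2}+E(\xi')=\hat C\circ\hat U^{-1}.
$$

The last equality is (8). The new final form is

$$
\hat\tau=\tau'+M\xi_2-c\sum_{i=0}^2\phi_i/\gamma_i.\tag{13}
$$

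*Closing the run.* None of the steps depends on $\xi(P_0)$. Hence neither does the vector

$$
\delta:=\xi'(P_{\rm end})-\xi(P_0)=m_1Au+O(1).
$$

Choose $\xi(P_0)=(R-I)^{-1}\delta=R^{-2}\delta$. Then $\xi'(P_{\rm end})=R\xi(P_0)=\xi'(\hat UP_0)$. So $P_{\rm end}=\hat UP_0$ in the coordinates $(v,x)$. This proves (6) for a run of length $2T+4$.

**Step 4: the hinges.** We ignore the coordinate $z$ here, since no hinge depends on it. Let $\mathcal K$ be the set of all points of the run other than $P_0$. Then $P_0\in\hat U^{-1}\mathcal K$.

Keep the old hinges, which are invariant under $\hat U$. They do not change during the four new steps, because $x$ is fixed there. We add six hinges $e_1,\dots,e_6$, together with their images $e_i\circ\hat U^j$ for $j=1,\dots,5$.

*Local hinges.* The first five hinges are specified by a linear part and a point where they vanish. The table also lists their signs on $\mathcal K$. The first execution includes $P_3$, and the second includes $P_4$.

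| | linear part | vanishes at | $P_1$ | $P_2$ | first execution | second execution |
|---|---|---|---|---|---|---|
| $e_1$ | $m_2(\frac34\xi_1+\xi_2)$ | $P_1$ | $0$ | $+$ | $+$ | $+$ |
| $e_2$ | $-\frac34m_2\xi_1$ | $P_2$ | $-$ | $0$ | $-$ | $-$ |
| $e_3$ | $\frac12M\xi_1'-\frac38m_2\xi_1$ | $(P_2+P_3)/2$ | $-$ | $-$ | $+$ | $+$ |
| $e_4$ | $M\xi_1'$ | $P_3$ | $-$ | $-$ | $0$ | $0$ |
| $e_5$ | $4M\xi_2'$ | $P_4$ | $-$ | $-$ | $-$ | $0$ |

We verify the signs. The zeros of $e_4$ and $e_5$ are exact, because $\xi_1'$ is constant from $P_3$ on and $\xi_2'$ is constant from $P_4$ on. From the formula for $\bar s_1$,

$$
e_1(P_2)=m_2^2\gamma_3/8,\qquad e_2(P_1)=-3m_2^2\gamma_3/8.
$$

For the remaining entries, measure $\xi$ and $\xi'$ relative to their values at $P_2$. Up to $O(\varepsilon)$, both equal $(0,0)$ at $P_1$, $(ML_1,0)$ on the first execution, and $(ML_1,2ML_2)$ on the second. Moreover, $\frac12M-\frac38m_2\ge\frac18$. The signs follow when $\varepsilon$ is small.

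*Images of the local hinges.* Since $I+R^{-2}=R^{-1}$,

$$
v=m_1AR^{j-1}u+O(1)\qquad\text{on }\hat U^j\mathcal K.\tag{14}
$$

The linear part of each local hinge is a small form plus a multiple of $v_1$, $v_2$ or $3v_1+4v_2$. The multiplier is of order one in absolute value. By the table in Step 1, each of these three forms takes a value at $R^{-1}u=R^5u$ that it takes nowhere else on the orbit.

Consequently, for large $A$ and $j=1,\dots,5$, each of $e_1,\dots,e_5$ has a constant nonzero sign on $\hat U^j\mathcal K$. Equivalently, each image $e_i\circ\hat U^j$ has a constant nonzero sign on $\mathcal K$. All these values are $O(A)$.

*The sixth hinge.* Let $\kappa$ be the total contribution of these 30 hinges to $G(P_1)-G(P_0)$. It is a small form plus a form in $v$ with $O(1)$ coefficients. The map $I-\hat U$ is invertible: its inverse acts as $R$ on $v$ and as $(2I+U^2)/3$ on $x$. Define a linear form $W$ and the hinge $e_6$ by

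$$
W-W\circ\hat U=y^{(0)}-\kappa,\qquad e_6=W-\tfrac52m_1^2A^2.\tag{15}
$$

Then $W$ is the sum of $m_1A\,\omega(Rv)$, a form in $v$ with $O(1)$ coefficients, and $A$ times a small form. By (14),

$$
e_6=m_1^2A^2\big(\omega(R^ju)-\tfrac52\big)+O(A)\qquad\text{on }\hat U^j\mathcal K.\tag{16}
$$

For large $A$, the hinge $e_6$ is therefore positive on $\mathcal K$ and negative on the other five images of $\mathcal K$.

*Gradient differences.* Among the six hinges in the orbit of $e_6$, only $e_6\circ\hat U$ is positive at $P_0$, and only $e_6$ is positive at $P_1$. By (15), the first step has gradient difference $y^{(0)}$.

Within $\mathcal K$, the only new hinges that change sign are $e_1,\dots,e_5$. By the sign table, the other three steps have the gradient differences

$$
\tfrac12\nabla e_1+\tfrac12\nabla e_2=y^{(1)},\qquad
-\tfrac12\nabla e_2+\nabla e_3+\tfrac12\nabla e_4=y^{(2)},\qquad
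\tfrac12\nabla e_5=y^{(3)}.
$$

These agree with (11) and (12). All new hinges have constant signs on each execution, as Lemma A.2 requires.

*Conditions (S2) and (S3).* For the four new steps, (S2) holds with $e_1$, $e_2$, $e_4$ and $e_5$, respectively. Formulas (4) and (16) give the following defects.

| step | defect | $y(s)$ |
|---|---|---|
| first | $m_1^2A^2+O(A)$ | $3m_1^2A^2$ |
| second | $m_2^2\gamma_3/16$ | $m_2^2\gamma_3/4$ |
| third | $ML_1(\frac14M+\frac3{16}m_2)\le\frac7{16}M^2L_1$ | $M^2L_1$ |
| fourth | $0$ | $4M^2L_2$ |

For large $A$, each ratio is below $9/20$. We have therefore constructed a counter.

**Step 5: the size.** Fix $A$ and $\varepsilon$ so that all the preceding requirements hold. By (9), (13) and (14), the values of $\hat q$ and $\hat\tau$ on the sets $\hat U^j\mathcal K$ are bounded by an absolute constant. The same is true of $\hat\theta$. It is also true of $z$ along the run, since the $\zeta_i$, $Z$ and $Z'$ differ from $z$ by bounded forms in $\xi$.

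Multiplying the hinges, $C$, $q$, $\theta$ and the coordinates $z_t$ of a counter by $\lambda>0$ gives another counter. Indeed, this multiplies the objective and all matrices by $\lambda$ and then rescales $z$. The size is multiplied by $\lambda$. A fixed power of two $\lambda$ therefore restores the bound $\varepsilon$. ∎

### B.2 Proof of Proposition 5.1

The length, dimension and number of hinges follow from Proposition 4.2. By Step 4, each hinge takes a nonzero value somewhere.

Say that a family of rational numbers has *height* at most $h$ if it has a common denominator at most $2^h$ and all its members have absolute value at most $2^h$. The matrices $U^j$ are block diagonal with powers of $R$ as blocks, so they have height $O(1)$. We bound the heights of the remaining data at level $n$.

*Scalars.* By (9),

$$
\theta_{n+1}=\lambda(\theta_n/2-c_n^2\Gamma)\ge\lambda\theta_n/4.
$$

Thus $c_n$ is a power of two between $2^{-O(n)}$ and $1$. Since $\Gamma$ is a fixed rational and $\lambda$ is a fixed power of two, $\theta_n$ has height $O(n)$. So do $M$, $m_i$, $\gamma_3$ and their reciprocals.

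*Linear forms.* By (9) and (13), the new $q$ and $\tau$ are combinations of $v_1$, $v_2$ and the old forms $q\circ U^j$, $\tau\circ U^j$. The coefficients have height $O(n)$. Hence the height increases by $O(n)$ per level and is $O(n^2)$. The same bound holds for the linear parts of the new hinges, and for the coordinate changes in Step 3 and their inverses.

*Points.* Each new point is an affine function of $x_0$, $z_T$ and one point $(x_t,z_t)$ of the old run. Only $O(1)$ such functions occur, and their coefficients have height $O(n^2)$. Hence the height of the family of all points increases by $O(n^2)$ per level and is $O(n^3)$.

*Matrices.* Each new matrix is a fixed quadratic form plus the pullback of an old matrix under a linear map, all multiplied by $\lambda$. Only $O(1)$ such forms and maps occur, and they have height $O(n^2)$. Hence the matrices also have height $O(n^3)$.

Finally, the constant term of each new hinge is given by (15) or by evaluating its linear part at a point of height $O(n^3)$. Later levels only multiply it by $\lambda$. ∎

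### B.3 Proof of Theorem 3.1

Take the counter of Proposition 5.1. Write $T=T_n$, and denote its run in $\mathbb R^{2n+1}$ by $(P_t,\bar B_t)$.

**Step 1: the identity as initial matrix.** The matrix $\bar B_0^{-1}$ has a rational $LDL^\top$ factorization. By Lagrange's four-square theorem, each positive rational is a sum of four rational squares of comparable encoding length. Hence $\bar B_0^{-1}=SS^\top$, where $S$ is a rational $(2n+1)\times d$ matrix of polynomial encoding length and $d=8n+4$.

Let $\Pi=I-S^\top\bar B_0S$, the orthogonal projector onto $\ker S$. Then

$$
\|w\|^2=\bar B_0(Sw)+\|\Pi w\|^2.
$$

Pull back the hinges and the linear term under $w\mapsto P_0+Sw$. Denote the results by $\mathcal E_0$ and $p$, dropping the constant in $p$. By Lemma A.2, the points and forms

$$
w_t=S^\top\bar B_0(P_t-P_0),\qquad B_t(w)=\bar B_t(Sw)+\|\Pi w\|^2
$$

are an ideal run with $w_0=0$ and $B_0=I$. Let $F_0$ be its objective, including $p$.

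**Step 2: placing the minimizer.** Choose a vector $\bar w$ of polynomial encoding length such that $S\bar w$ is the unit vector in the $z$ direction. The hinges of $\mathcal E_0$ are constant along $\bar w$, and $p(\bar w)=-1$. Choose signs $\varsigma_i\in\{\pm1\}$ with $\varsigma_i\bar w^{(i)}\ge0$, and put $\varsigma(w)=\sum_i\varsigma_iw^{(i)}$.

Let $w^\circ=(\varsigma_1J,\varsigma_2J^2,\dots,\varsigma_dJ^d)$. For each $e\in\mathcal E_0$, the value $e(w^\circ)$ is a nonzero polynomial in $J$. By Cauchy's root bound, there is an integer $J\ge1+\max_t\|w_t\|$ of polynomial length for which none of these values is zero.

Let $g^\circ$ be the gradient of $F_0$ at $w^\circ$, and set $w_*=w^\circ+Y\bar w$. Then $g^\circ(\bar w)=-1$ and $F_0(w_*)=F_0(w^\circ)-Y$. We can therefore choose a positive integer $Y$ of polynomial length such that

$$
g^\circ(w_*-w_t)\le-3\quad\text{for all }t,\qquad
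F_0(0)-F_0(w_*)-2\ge2^n\big(F_0(0)-F_0(w_T)+1\big).\tag{17}
$$

Let $\mathcal W=\{w_0,\dots,w_T,w_*\}$. For an integer $Q\ge\max_t|\varsigma(w_*-w_t)|$, add the following hinges to $\mathcal E_0$.

1. The form $p$ plus a constant that makes it at least $1$ on $\mathcal W$.
2. The $d$ hinges $\frac2Q\varsigma_i(w^{(i)}-w_*^{(i)})$. They vanish at $w_*$ and are at most $-2/Q$ on the run.
3. The hinge $1+(g^\circ+\varsigma/Q)(w_*-w)$. It equals $1$ at $w_*$ and is at most $-1$ on the run.
4. One hinge whose linear part is minus the sum of all the other linear parts, with a constant that makes it at most $-1$ on $\mathcal W$.

The resulting system $\mathcal E$ has $36n+d+3=44n+7$ hinges, and $\sum_e\nabla e=0$. Let $F$ and $G$ refer to this system. The sequence $(w_t,B_t)$ is an ideal run for $F$, with no linear term, and $G(w_*)=0$. The difference $F-F_0$ is constant on the run and exceeds that constant by $1$ at $w_*$.

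Write $d_t=-B_t^{-1}g_t$ and $s_t=\eta_td_t$ for this run. By Proposition 5.1, there is a number $K=2^{n^{O(1)}}$, independent of $Q$, that bounds all of the following:

- $N$, $T$, and the lower bound on $Q$ above;
- the norms of $w_t$, $w_*$, $d_t$, $B_t$, $B_t^{-1}$ and all $\nabla e$;
- $\eta_t$, $1/\eta_t$ and $1/y_t(s_t)$;
- $1/|e(w)|$ whenever $w\in\mathcal W$, $e(w)\ne0$ and $e$ is not a hinge from item 2.

We take $Q$ to be a sufficiently large absolute power of $K$, rounded up. It has polynomial length. For every $e\in\mathcal E$ and $w\in\mathcal W$,

$$
e(w)=0\qquad\text{or}\qquad|Q^2e(w)|\ge Q.\tag{18}
$$

**Step 3: the instance.** Put $\psi=\ell$ for the logistic loss, and $\psi(r)=\ell(r/2)+r/2$ for the other two losses. In all three cases:

- $\psi$ is convex, $\psi'$ is $\frac14$-Lipschitz, $\psi'(0)=\frac12$, and $|\psi(r)-\max\{r,0\}|\le1$;
- for $|r|\le1$, we have $\psi''(r)\ge\frac18$ and $|\psi''(r)-\frac14|\le|r|$;
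- for $|r|>2$, both $|\psi'(r)-\sigma(r)|$ and $\psi''(r)$ are at most $e^{-|r|}$.

Define

$$
\Phi(w)=Q^{-2}\sum_{e\in\mathcal E}\psi\big(Q^2e(w)\big),\qquad f(x)=Q^2\Phi(x/Q).
$$

For the logistic loss, $f$ has the form (1) with data $(Q\nabla e,\,Q^2e(0))$. For the other losses, the linear terms cancel because $\sum_e\nabla e=0$. Then $f$ has the form (1) with these data halved, up to an additive constant.

BFGS on $f$ and BFGS on $\Phi$ have the same matrices and step sizes, and their iterates are related by $x=Qw$. Also $\nabla^2f(Qw)=\nabla^2\Phi(w)$. It therefore suffices to study $\Phi$. By (18),

$$
|\Phi-F|\le N/Q^2\ \text{ everywhere},\qquad \|\nabla\Phi(w)-G(w)\|\le Q^2e^{-Q}\ \text{ for }w\in\mathcal W.\tag{19}
$$

Moreover, $\nabla\Phi$ is $Q^5$-Lipschitz.

**Step 4: proof of (a).** Consider the ball of radius $Q^{-3}$ around $w_*$. On this ball, the arguments $r_i=Q^2e(w)$ of the hinges in item 2 lie in $[-1,1]$. All other arguments have absolute value at least $Q-1$. Hence $\Phi$ is twice continuously differentiable there, and

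$$
\nabla^2\Phi=\operatorname{diag}\big(4\psi''(r_i)\big)+O(Q^5e^{-Q}),\qquad \nabla^2\Phi\succeq I/2.
$$

By (19), $\|\nabla\Phi(w_*)\|\le Q^2e^{-Q}$. So the convex function $\Phi$ has a unique minimizer, at distance $O(Q^2e^{-Q})$ from $w_*$. The Hessian there differs from $I$ by at most $Q^{O(1)}e^{-Q}\le2^{-2^n}$. This proves (a).

**Step 5: following the ideal run.** Let $(w_t',B_t')$ be the BFGS sequence for $\Phi$, with directions $d_t'$. Put

$$
\delta_t=e^{-Q}+\|w_t'-w_t\|+\|B_t'-B_t\|.
$$

For both choices of the initial matrix, $\delta_0\le Q^{O(1)}e^{-Q}$.

We claim that there is an absolute constant $\rho$ with the following property. If $t<T$ and $\delta_t\le Q^{-\rho}$, then the next line minimizer is unique and $\delta_{t+1}\le Q^\rho\delta_t$. In the proof, all exponents written as $O(1)$ are independent of $\rho$, $n$ and $t$.

By (19), the Lipschitz bound and the bounds on $B_t^{\pm1}$, we have $\|d_t'-d_t\|\le Q^{O(1)}\delta_t$. Consider the convex function $\chi(\eta)=\Phi(w_t'+\eta d_t')$. Since $G(w_{t+1})(d_t)=0$, the same estimates give

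$$
|\chi'(\eta_t)|\le Q^{O(1)}\delta_t.
$$

Let $e\in\mathcal E_0$ be a hinge provided by (S2). Then $|\nabla e(d_t)|=|e(w_t)|/\eta_t\ge K^{-2}$, and so $|\nabla e(d_t')|\ge K^{-2}/2$. Since $e(w_{t+1})=0$, the argument $Q^2e(w_t'+\eta d_t')$ lies in $[-1,1]$ whenever $|\eta-\eta_t|\le Q^{-5}$, provided that $\rho$ is large. On this interval, $\chi'$ increases at a rate of at least

$$
\frac{Q^2}{32K^4}\ge1.
$$

Hence $\chi$ has a unique minimizer $\eta_t'>0$, and $|\eta_t'-\eta_t|\le Q^{O(1)}\delta_t$.

The step and the gradient difference are therefore within $Q^{O(1)}\delta_t$ of $s_t$ and $y_t$. For the ideal run, the denominators in (2) are $y_t(s_t)\ge K^{-1}$ and $g_t^\top B_t^{-1}g_t=y_t(s_t)/\eta_t\ge K^{-2}$. Thus the updated matrix is within $Q^{O(1)}\delta_t$ of $B_{t+1}$. This proves the claim.

Since $T\le K$, our choice of $Q$ makes $(T+1)\log Q$ an arbitrarily small fraction of $Q$. Induction now gives

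$$
\delta_t\le Q^{\rho t+O(1)}e^{-Q}\le e^{-Q/2}\qquad(0\le t\le T).\tag{20}
$$

**Step 6: proof of (b) and (c).** The function $F_0$ decreases along the ideal run. By (19) and (20), for all $t\le T$,

$$
\Phi(0)-\Phi(w_t')\le F_0(0)-F_0(w_T)+1,\qquad
\Phi(0)-\min\Phi\ge F_0(0)-F_0(w_*)-2.
$$

Together with (17), this proves (b).

By (S3), $F(w_t)-F(w_{t+1})\ge\frac{11}{20}y_t(s_t)$, and $y_t(s_t)\ge1/K$. The errors in (19) and (20) are much smaller than $1/(20K)$. Therefore

$$
\Phi(w_t')-\Phi(w_{t+1}')\ge-\tfrac12\nabla\Phi(w_t')(w_{t+1}'-w_t'),
$$

which is the Armijo condition for every $\alpha\le1/2$. The curvature condition holds because the directional derivative at the new point is zero. This proves (c). ∎

### B.4 Proofs of Corollaries 3.2 and 3.3

For Corollary 3.2, we include a short proof of Dixon's theorem in our notation. With an exact line search,

$$
\frac{B_ts_t}{B_t(s_t)}=\frac{g_t}{g_t(s_t)}=-\frac{g_t}{y_t(s_t)}.
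$$

So the form (5) is a multiple of $g_{t+1}^2$. By Lemma A.1, adding it does not change $B_{t+1}\ominus g_{t+1}$. This form determines the next search ray, and it is the only part of $B_{t+1}$ that enters the next update (2). By induction, all the methods in the corollary produce the same iterates.

For Corollary 3.3, take the runs of Theorem 3.1 with $B_0=I$. They satisfy (3), and part (a) gives $\Psi(\tilde B_0)\le1$ for all large $n$. For $n\ge2$, the gap has not been halved after $4(2^n-1)$ iterations, while the encoding length is $n^{O(1)}$. ∎
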